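\documentclass[12pt,a4paper,oneside,reqno,notitlepage]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[]{The $NP/CLP$ Equivalence Constant: An Exact Formula and Its Largest Possible Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $0<p\le 1$, the $p$-th powers of the moduli of any null vector of a real matrix are shown to be a nonnegative combination of those of its circuits. This gives an exact formula, in terms of minors, for the exponent below which $l_p$ minimization recovers all $k$-sparse vectors. We then prove that for $4\le 2k\le m\le n-2$ the best value of this exponent over all $m\times n$ matrices is, up to absolute constant factors, $\min\{1,(m+1-2k)/(k\ln(en/m))\}$.
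\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Let $A$ be a real $m\times n$ matrix with $m<n$. The sparsest solutions of $Ax=b$ are the solutions of
\begin{equation}
(P_0)\hspace{15mm}\min_x\|x\|_0\ \ \text{subject to}\ \ Ax=b,
\end{equation}
where $\|x\|_0$ is the number of nonzero entries of $x$. This problem is NP-hard \cite{natarajan}, and it is often replaced by
\begin{equation}
(P_p)\hspace{15mm}\min_x\|x\|_p^p\ \ \text{subject to}\ \ Ax=b
\end{equation}
with $0<p\le1$. Peng, Yue and Li \cite{pyl} applied Bauer's maximum principle on a polytope to show that the replacement is exact for all $p$ below a positive number $p^*(A,b)$, which they named the $NP/CLP$ equivalence constant. They left open its quantitative characterization, which is needed in order to choose $p$. Since $p$ is usually chosen before $b$ is observed, the relevant quantity is the worst value $p_k(A)$ of the constant over all $k$-sparse signals. Two questions then arise. What is $p_k(A)$ for a given matrix? How large can it be made by choosing the matrix?

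For the first question, Gribonval and Nielsen \cite{gn1,gn2} characterized recovery by the null space property. Chen and Gu \cite{chengu} studied the continuity and monotonicity of the null space constant and the threshold in $p$ that it defines. Restricted isometry constants give sufficient conditions \cite{davies,sun}, and a lower estimate in terms of eigenvalues is proposed in \cite{wyp}. The obstacle to an exact answer is that the null space property asks for the maximum of a quotient of two piecewise concave functions. Bauer's principle does not apply to such a quotient.

For the second question, $m\ge2k$ is necessary. Chartrand and Staneva \cite{cs} showed that $C_1k+C_2pk\ln(n/k)$ Gaussian measurements suffice. Foucart, Pajor, Rauhut and Ullrich \cite{fpru} showed that every matrix needs a number of order $pk\ln(n/k)$; for $p=1$ see also \cite{ln}. Bounds for Gaussian matrices with $k,m,n$ proportional are given in \cite{stojnic,wxt}. The results of \cite{cs,fpru} determine the best exponent when $m/k$ is large. They do not determine it when $m$ is close to $2k$, which is where small exponents are needed most. There the first result does not apply, and the second turns out to be off by a factor as large as $k$.

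In this paper we answer both questions. We first prove an extreme point principle for sums $\sum a_i|v_i|^p$ with coefficients of \emph{arbitrary signs}. It reduces the null space property to the finitely many null vectors of minimal support, and expresses $p_k(A)$ through the minors of $A$. We then prove that, for $4\le2k\le m\le n-2$,
\begin{equation}\label{law}
\sup_{A\in\R^{m\times n}}p_k(A)\ \asymp\ \min\Big\{1,\ \frac{m+1-2k}{k\ln(en/m)}\Big\}
\end{equation}
with absolute constants, and that Gaussian matrices attain this order. The harder half is the upper bound, which holds for every matrix. Packing arguments produce null vectors whose entries have very different sizes, but their supports are too large to contradict the null space property. We reduce the support by a multivariate Lagrange interpolation formula.

Section 2 collects definitions and tools. Section 3 proves the extreme point principle (Theorem 1), the formula (Theorem 2) and the law (\ref{law}) (Theorem 3). Section 4 concludes.

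We write $N(A)$ for the null space of $A$, $x_S$ for the vector equal to $x$ on $S$ and to zero elsewhere, and $x_1^*\ge\dots\ge x_n^*$ for the moduli of the entries of $x$ in decreasing order. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
\[
r=m+1-2k,\qquad L=\ln(en/m).
\]

\section{\textbf{Preliminaries: Null Vectors, Circuits and Interpolation}}

We begin with the constants to be studied.

\begin{definition}
The number $p^*(A,b)$ is the largest $p_0\le1$ such that, for $0<p<p_0$, all solutions of $(P_p)$ solve $(P_0)$. We call $A$ \emph{$(k,p)$-exact} if every $x$ with $\|x\|_0\le k$ is the only solution of $(P_p)$ for $b=Ax$. The supremum of such $p\in(0,1]$ is denoted by $p_k(A)$, and $p_k(A)=0$ if there is none.
\end{definition}

The next lemma restates the null space property. It says that a null vector with little more than $2k$ nonzero entries must be almost flat after raising to the power $p$.

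\begin{lemma}\label{flat}
The matrix $A$ is $(k,p)$-exact if and only if
\begin{equation}\label{nsp}
\sum_{j\le k}(v_j^*)^p<\sum_{j>k}(v_j^*)^p\qquad\text{for all }v\in N(A)\setminus\{0\}.
\end{equation}
In this case each such $v$ has more than $2k$ nonzero entries, and for every index set $I\supseteq\supp v$ with $|I|=2k+t$,
\begin{equation}\label{flateq}
\sum_{i\in I}\Big|\,|v_i/v_k^*|^p-1\Big|<t.
\end{equation}
\end{lemma}

\begin{proof}
The criterion (\ref{nsp}) is that of \cite{gn1,gn2}, and it forces $\|v\|_0>2k$. Scale $v$ so that $v_k^*=1$. The left side of (\ref{flateq}) is then $\big(\sum_{j\le k}(v_j^*)^p-k\big)+\big(k+t-\sum_{j>k}(v_j^*)^p\big)$, which is less than $t$.
\end{proof}

\begin{definition}
A \emph{circuit} of $A$ (an elementary vector in \cite{rock}) is a nonzero vector of $N(A)$ whose support is minimal under inclusion.
\end{definition}

A circuit is determined by its support up to a scalar. If $A$ has rank $m$, Cramer's rule shows that the circuits are the nonzero multiples of the nonzero vectors
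\begin{equation}\label{cramer}
w_{i_l}=(-1)^l\det A_{I\setminus\{i_l\}},\qquad w_i=0\ \ (i\notin I),\qquad I=\{i_0<\dots<i_m\},
\end{equation}
where $A_B$ is the submatrix with columns in $B$. The usual construction of basic solutions gives the following way to shrink a support.

\begin{lemma}\label{round}
Let $v\in N(A)$ be supported in $\Omega$, and let $R,J\subseteq\Omega$. There is $u\in N(A)$ supported in $\Omega$ with
\[
u_R=v_R,\qquad \|u_J\|_1\le\|v_J\|_1,\qquad \|u\|_0\le m+|R|.
\]
\end{lemma}

\begin{proof}
Among the null vectors supported in $\Omega$ that have the first two properties, take $u$ with the fewest nonzero entries outside $R$. If there are more than $m$ of these, some nonzero $z\in N(A)$ is supported on them. The function $s\mapsto\|(u+sz)_J\|_1$ is affine until one of these entries vanishes. If its slope is nonzero, an entry must vanish in the direction in which it decreases. If its slope is zero, take any direction in which an entry vanishes. Both cases contradict the choice of $u$.
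\end{proof}

We also need the interpolation formula of Chung and Yao \cite{cy}, in homogeneous form.

\begin{lemma}\label{lagrange}
Let $K$ be a real vector space of dimension $D$. Let $\ell_g$, $g\in G$, be $h+D-1$ linear forms on $K$, any $D$ of which are independent, with $h\ge1$. For $J\subset G$ with $|J|=D-1$, let $v^J\ne0$ be a common zero of the $\ell_g$, $g\in J$. Then every homogeneous polynomial $Q$ of degree $h$ satisfies
\begin{equation}\label{lageq}
Q(x)=\sum_J Q(v^J)\prod_{g\in G\setminus J}\frac{\ell_g(x)}{\ell_g(v^J)}.
\end{equation}
\end{lemma}

\begin{proof}
The product indexed by $J$ equals $1$ at $v^J$ and $0$ at every other $v^{J'}$. Hence these $\binom{h+D-1}{D-1}$ products are independent, and so they form a basis of the homogeneous polynomials of degree $h$. Evaluation at $v^J$ gives the coefficients.
\end{proof}

We close the section with two known results. The first is the existence of bounded concentrators, which goes back to Pinsker \cite{pinsker}.

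\begin{lemma}\label{conc}
There are absolute constants $\Delta\in\mathbb N$ and $\gamma>0$ with the following property. For all large $h$ and sets $G,H$ with $|G|=3h$, $|H|=h$, there is a bipartite graph between $G$ and $H$, with all degrees at most $\Delta$, in which every subset of $G$ of size at most $\gamma h$ can be matched into $H$.
\end{lemma}

Indeed, take a graph of bounded degree on $H$ in which every set $X$ of at most $\gamma h$ vertices has at least $3|X|$ neighbours \cite{hlw}. Let $G$ consist of three copies of each vertex, join each copy to the neighbours of the original, and apply Hall's theorem.

\begin{lemma}\label{known}
Let $0<p\le1$.

{\rm(a)} \cite{cs} There are absolute constants $C_1,C_2$ such that, if $m\ge C_1k+C_2pk\ln(n/k)$, an $m\times n$ matrix with independent standard Gaussian entries is $(k,p)$-exact with probability at least $1-\binom nk^{-1}$.

{\rm(b)} \cite{fpru} If $1\le s<n/2$ and an $m\times n$ matrix is $(2s,p)$-exact, then $m\ge ps\ln(n/(4s))/\ln9$.
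\end{lemma}

\section{\textbf{Main Results: The Value and the Optimal Order of the Equivalence Constant}}

Our first theorem takes the place of Bauer's principle when concave and convex terms are both present.

\begin{theorem}\label{principle}
Let $0<p\le1$.

{\rm(i)} For every $a\in\R^n$, the quotient $\sum_i a_i|v_i|^p/\|v\|_p^p$ attains its minimum and its maximum over $N(A)\setminus\{0\}$ at circuits.

{\rm(ii)} For every $v\in N(A)$ there are finitely many circuits $w$ and numbers $\lambda_w\ge0$ such that
\begin{equation}\label{decomp}
|v_i|^p=\sum_w\lambda_w|w_i|^p,\qquad i=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
For (i) it suffices to treat the minimum $\mu$, which exists by compactness. Suppose first that $p<1$, and put $\Psi(x)=\sum_i(a_i-\mu)|x_i|^p$. Then $\Psi\ge0$ on $N(A)$. Among the nonzero $v\in N(A)$ with $\Psi(v)=0$, choose one of smallest support. If it is not a circuit, there is a nonzero $u\in N(A)$ with $\supp u\subsetneq\supp v$.

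For $\alpha\in\R$ and $T>|\alpha|$, direct integration gives
\begin{equation}\label{identity}
\int_0^T\big(|s+\alpha|^p+|s-\alpha|^p-2s^p\big)\,ds
=\frac{(T+\alpha)^{p+1}+(T-\alpha)^{p+1}-2T^{p+1}}{p+1}.
\end{equation}
The right side is $O(T^{p-1})$ and tends to zero as $T\to\infty$. Take $\alpha=u_i/v_i$, multiply by $(a_i-\mu)|v_i|^p$ and sum over $i\in\supp v$. Since $\Psi(sv)=0$, we obtain
\[
\int_0^\infty\big(\Psi(sv+u)+\Psi(sv-u)\big)\,ds=0.
\]
The integrand is continuous and nonnegative, so it vanishes at $s=0$. Thus $\Psi(u)=0$, contrary to the choice of $v$. Hence $v$ is a circuit. There are finitely many circuits up to scalars, so the case $p=1$ follows by letting $p\uparrow1$.

For (ii), the vectors $(|w_i|^p)_i$ generate a polyhedral cone. If $(|v_i|^p)_i$ were outside it, there would be $a$ with $\sum a_i|v_i|^p<0\le\sum a_i|w_i|^p$ for all circuits $w$. This contradicts (i).
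\end{proof}

\begin{remark}
For $p=1$, (\ref{decomp}) follows from the conformal decomposition of Rockafellar \cite{rock}, which writes $v$ as a sum of circuits with the same signs as $v$. For $p<1$ that decomposition gives only an inequality, and we have not found (\ref{decomp}) in the literature. The identity (\ref{identity}) reflects the classical fact that $|x|^p$ is, up to a factor, the potential kernel of the symmetric stable process of index $1+p$ \cite{port}. The theorem fails for every $p>1$, as $A=(1,1,1)$ and $v=(1,1,-2)^T$ show.
\end{remark}

Let $w$ have more than $2k$ nonzero entries, and consider the equation
\begin{equation}\label{root}
\sum_{j\le k}(w_j^*)^p=\sum_{j>k}(w_j^*)^p .
\end{equation}
After division by $(w_k^*)^p$, the left side minus the right side is negative for small $p>0$, and it is either strictly increasing in $p$ or constant. So (\ref{root}) has at most one root in $(0,1]$. Denote it by $\pi_k(w)$, and put $\pi_k(w)=1$ if there is none.

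\begin{theorem}\label{formula}
Let $2k\le m$. If some $2k$ columns of $A$ are dependent, then $p_k(A)=0$. Otherwise
\begin{equation}\label{formulaeq}
p_k(A)=\min_{\|x\|_0\le k}p^*(A,Ax)=\min_{w\ \mathrm{circuit}}\pi_k(w),
\end{equation}
and $A$ is $(k,p)$-exact for all $0<p<p_k(A)$.
\end{theorem}

\begin{proof}
The first assertion is contained in Lemma \ref{flat}. In the remaining case every $k$-sparse $x$ is the only solution of $(P_0)$ for $b=Ax$. Let $\pi$ be the last minimum in (\ref{formulaeq}).

If $p<\pi$, then $\|w_S\|_p^p<\|w_{S^c}\|_p^p$ for all circuits $w$ and all $|S|\le k$. By (\ref{decomp}) the same inequality holds for every nonzero null vector, so $A$ is $(k,p)$-exact. Thus $p_k(A)\ge\pi$, and $p^*(A,Ax)\ge\pi$ for all $k$-sparse $x$.

If $\pi<1$, let $w$ attain it, and let $S$ index the $k$ largest moduli in $w$. The vectors $w_S$ and $-w_{S^c}$ have the same image $b$, and $\|w_{S^c}\|_p\le\|w_S\|_p$ for $\pi\le p\le1$. For these $p$, problem $(P_p)$ therefore has a solution other than $w_S$, and that solution does not solve $(P_0)$. Hence $p_k(A)\le\pi$ and $p^*(A,b)\le\pi$.
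\end{proof}

\begin{remark}
By (\ref{cramer}), finding $p_k(A)$ amounts to solving at most $\binom n{m+1}$ monotone equations in one unknown. Theorem \ref{principle} likewise evaluates the null space constant of any support set at any $p$. Suppose, for instance, that every circuit has at least $s>2k$ nonzero entries, whose moduli differ by a factor of at most $\kappa>1$. Then (\ref{formulaeq}) gives
\[
p_k(A)\ge\min\Big\{1,\frac{\ln(s/k-1)}{\ln\kappa}\Big\}.
\]
Equality holds when $N(A)$ is spanned by a vector with $k$ entries $\kappa$ and $s-k$ entries $1$. For $s\ge3k$ this bound does not decay with $k$, whereas the estimate in \cite{pyl} has the numerator $\ln(1+1/k)$.
\end{remark}

We turn to the largest possible value of $p_k(A)$. Its upper bound rests on three lemmas. The first uses only $m+2$ columns.

\begin{lemma}\label{pencil}
If $n\ge m+2$ and $A$ is $(k,p)$-exact, then $p\le40r/m$.
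\end{lemma}

\begin{proof}
Fix a set $I$ of $d=m+2=2k+r+1$ indices. The null vectors supported in $I$ form a space of dimension at least $2$. For a nonzero vector $x$ of this space, call $i\in I$ \emph{typical} if $3/4<|x_i|/x_k^*<4/3$. Any other index of $I$ contributes at least $1-(3/4)^p\ge p/4$ to (\ref{flateq}). Suppose that $p\ge20(r+1)/d$. Then each such $x$ has fewer than $d/5$ atypical indices.

Take independent $u,v$ in the space. Subtract a multiple of $u$ from $v$ so that $0$ is a median of the ratios $v_i/u_i$ over the indices typical for $u$. Then scale so that $u_k^*=v_k^*=1$. More than $2d/5$ of these indices satisfy $u_iv_i\ge0$, and more than $2d/5$ satisfy $u_iv_i\le0$. So there are an index $i$ of the first kind and an index $i'$ of the second kind that are typical for all of $u$, $v$ and $u+v$. We have $|u_i+v_i|>3/2$ and $|u_{i'}+v_{i'}|<7/12$. But two typical entries of $u+v$ differ in modulus by a factor less than $16/9$, a contradiction. Thus $p<20(r+1)/d\le40r/m$.
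\end{proof}

The next lemma extends a coarse form of flatness to null vectors of larger support.

\begin{lemma}\label{coarse}
Let $A$ be $(k,p)$-exact, with $10r\le m$, $n\ge2m$ and $(3m/r)^p\le2$. Then every $v\in N(A)$ with $\|v\|_0\le3m$ satisfies
\[
\sum_{j\le r}(v_j^*)^p\le12r\,(v^*_{m-4r})^p .
\]
In particular $v_r^*\le12^{1/p}v^*_{m-4r}$.
\end{lemma}

\begin{proof}
Assume $v\neq0$ and put $y=v^*_{m-4r}$. Let $R$ index the $r$ largest moduli, and let $J$ be $\supp v$ without the indices of the $m-4r$ largest. Lemma \ref{round} gives a null vector $u$, supported in $\supp v$, with $u_R=v_R$, $\|u_J\|_1\le3my$ and $\|u\|_0\le2k+2r$.

Put $\lambda=u_k^*$ and apply (\ref{flateq}) with $t=2r$. More than $2k-2r>m-3r$ indices satisfy $|u_i|^p\ge\lambda^p/2$, and at least $r$ of them lie in $J$. Hence $r2^{-1/p}\lambda\le3my$, which gives $\lambda^p\le4y^p$. By (\ref{flateq}) again, $\|v_R\|_p^p=\|u_R\|_p^p\le3r\lambda^p\le12ry^p$.
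\end{proof}

The third lemma is the main step. We construct a null vector that is large on a set $H$ and mostly small on a set $G$. Formula (\ref{lageq}) passes this imbalance to one of the points $v^J$, while Lemma \ref{flat} forces every $v^J$ to be balanced. The denominators in (\ref{lageq}) could be arbitrarily small for the coordinate forms, so we perturb these forms and control the effect by Lemma \ref{coarse}.

\begin{lemma}\label{core}
There are absolute constants $\varepsilon_0,L_0,C>0$ such that, if $A$ is $(k,p)$-exact, $r\le\varepsilon_0m$ and $L\ge L_0$, then $p\le Cr/(mL)$.
\end{lemma}

\begin{proof}
We take $\varepsilon_0$ small and $L_0$ large; no constant $C$ below depends on them. Since $r\ge1$, the number $m\ge1/\varepsilon_0$ is large. Replacing $N(A)$ by a subspace, we may assume that $A$ has rank $m$. With $\Delta$ as in Lemma \ref{conc}, put
\[
h=\Big\lceil\frac{m+1}2\Big\rceil,\qquad\delta=8\Big(\frac mn\Big)^{1/12}\le\frac1{20},\qquad\theta=\frac{10^{-4}}\Delta,\qquad\tau=\delta\,\theta^{1/p}.
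\]
By Lemma \ref{pencil} we have $(6\Delta m/r)^p\le2$ when $\varepsilon_0$ is small. In particular Lemma \ref{coarse} applies.

\medskip\noindent\emph{Step 1: an unbalanced null vector.}
This step is a packing argument of the kind used in \cite{fpru,ln}. Let $j=\lfloor3h/4\rfloor\in[m/3,m/2]$ and $q=\lfloor n/j\rfloor\ge n/m$. A greedy choice gives at least
\[
\frac{q^j}{2^jq^{3j/4}}\ge2^{-m}(n/m)^{m/12}=(4/\delta)^m
\]
words of length $j$ over $q$ letters with mutual Hamming distances at least $3j/4$. Using $j$ disjoint blocks of $q$ coordinates, encode each word as a vector in $\{0,1\}^n$ with $j$ ones.

Equip $\R^m$ with the norm $b\mapsto\min\{\|z\|_1:Az=b\}$. The images of our vectors under $A$ lie in the ball of radius $j$. By comparison of volumes, this ball contains at most $(1+2/\delta)^m<(4/\delta)^m$ points at mutual distances greater than $\delta j$. So two of the vectors have a difference $\sigma\in\{0,\pm1\}^n$ with
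\[
3j/2\le\|\sigma\|_0\le2j,\qquad A\sigma=Az,\qquad\|z\|_1\le\delta j
\]
for some $z$. Taking a basic solution, we may assume $\|z\|_0\le m$. Put $f=\sigma-z\in N(A)$.

At least $3j/2-2\delta j\ge h$ indices of $\supp\sigma$ satisfy $|z_i|\le1/2$. Let $H$ consist of $h$ of them, so that $1/2\le|f_i|\le3/2$ on $H$. Choose $\Omega\supseteq\supp\sigma\cup\supp z$ with $|\Omega|=4h\le3m$, and let $G=\Omega\setminus H$. At most $2j-h\le h/2$ indices of $G$ lie in $\supp\sigma$. The null vectors supported in $\Omega$ form a space of dimension at least $4h-m\ge2h+1$. Let $K$ be a subspace of it, of dimension $2h+1$, that contains $f$.

\medskip\noindent\emph{Step 2: the linear forms.}
Let $\Gamma(g)\subseteq H$ be the set of neighbours of $g\in G$ in the graph of Lemma \ref{conc}. Define on $K$
\[
\ell_g(v)=v_g+\tau\sum_{i\in\Gamma(g)}\xi_{gi}v_i+\zeta_g(v),\qquad g\in G .
\]
Here the $\xi_{gi}$ are uniform on $[-1,1]$, the $\zeta_g$ are uniform in a ball about the origin of the dual of $K$, and all are independent. The ball is so small that
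\[
|\zeta_g(f)|\le\tau/2,\qquad|\zeta_g(v)|\le\tau v^*_{m-4r}\quad(v\in K).
\]
Such a ball exists by compactness, because $v^*_{m-4r}>0$ on $K\setminus\{0\}$. Almost surely any $2h+1$ of the forms are independent. Thus the points $v^J$ of Lemma \ref{lagrange} are defined for all $J\subset G$ with $|J|=2h$. For $g\in G\setminus J$ put
\[
Y_{J,g}=\max\Big\{1,\ \frac{\tau\max_{i\in\Gamma(g)}|v_i^J|}{|\ell_g(v^J)|}\Big\}.
\]
The line through $v^J$ depends only on the forms indexed by $J$. Given these forms, the $Y_{J,g}$ are independent. Each $Y_{J,g}^{1/2}$ has conditional mean at most $3$, since $\mathbb E|\alpha+\xi_{gi}|^{-1/2}\le2$ for every real $\alpha$. There are at most $8^h$ sets $J$, so $\mathbb E\sum_J\prod_{g}Y_{J,g}^{1/2}\le24^h$. We may therefore fix the forms so that
\begin{equation}\label{floor}
\prod_{g\in G\setminus J}Y_{J,g}\le24^{2h}\qquad\text{for all }J .
\end{equation}

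\medskip\noindent\emph{Step 3: some $v^J$ is unbalanced.}
Define
\[
T_J=\frac{\prod_{i\in H}|v_i^J|}{\prod_{g\in G\setminus J}|\ell_g(v^J)|}.
\]
Both products have $h$ factors, so $T_J$ does not depend on the scaling of $v^J$. We have $\sum_{g\in G}|\ell_g(f)-\sigma_g|\le\delta j+6h\Delta\tau\le\delta h$. Consequently
\[
\sum_J\prod_{g\in G\setminus J}|\ell_g(f)|\le\delta^h\prod_{g\in G}\Big(1+\frac{|\ell_g(f)|}\delta\Big)\le\delta^h\Big(\frac2\delta\Big)^{h/2}e^h\le4^h\delta^{h/2}.
\]
Apply (\ref{lageq}) to $Q(x)=\prod_{i\in H}x_i$ at $x=f$. Since $|Q(f)|\ge2^{-h}$, some $J$ satisfies $T_J\ge8^{-h}\delta^{-h/2}$, and so
\begin{equation}\label{lower}
\ln T_J\ge mL/48-Cm.
\end{equation}
Fix this $J$, and scale $v=v^J$ so that $v^*_{m-4r}=1$.

\medskip\noindent\emph{Step 4: $v$ is close to a flat vector.}
Let $S$ index the $r$ largest moduli in $v$. By Lemma \ref{coarse},
\begin{equation}\label{spikes}
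\|v_S\|_p^p\le12r,\qquad|v_i|^p\le12\quad(i\notin S).
\end{equation}
Let $B$ be the set of $g\in G$ with a neighbour in $S$, so that $|B|\le\Delta r$. Then
\begin{equation}\label{beta}
|\ell_g(v)-v_g|\le\beta:=2\Delta(12\theta)^{1/p}\qquad(g\in G\setminus B).
\end{equation}
In particular $|v_g|\le\beta$ on $J\setminus B$. Choose any $R\subseteq H$ with $|R|=(\Delta+8)r$, and put $t=(\Delta+9)r$. Lemma \ref{round} gives a null vector $u$ supported in $\Omega$ with
\[
u_R=v_R,\qquad\|u_{J\setminus B}\|_1\le2h\beta,\qquad\|u\|_0\le2k+t.
\]

The null vector $\varphi=u-v$ vanishes on $R$ and satisfies $\|\varphi_{J\setminus B}\|_1\le3m\beta$. Count separately in $\Omega\setminus J$, in $J\cap B$ and in $J\setminus B$. The number of indices with $|\varphi_i|>3m\beta/r$ is at most
\[
(2h-|R|)+\Delta r+r\le m+2-7r<m-4r .
\]
By Lemma \ref{coarse} applied to $\varphi$, there is a set $S'$ of $r$ indices outside which
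\[
|\varphi_i|\le\omega:=12^{1/p}\,3m\beta/r .
\]
Note that $\omega\ge\beta$ and $\omega^p=144\theta(6\Delta m/r)^p<1/32$.

At least $m-5r$ indices outside $S'$ have $|v_i|\ge1$, and hence $|u_i|^p\ge1/2$. So $u\ne0$. Put $\lambda=u_k^*$ and $I'=\{i:1/2\le|u_i/\lambda|^p\le2\}$. By (\ref{flateq}) and the inequality $|\ln x|\le2|x-1|$ for $x\ge1/2$,
\begin{equation}\label{logs}
|\supp u\setminus I'|\le2t,\qquad|I'|\ge2k-t,\qquad\sum_{i\in I'}\big|\ln|u_i/\lambda|\big|\le2t/p .
\end{equation}
Since $m-5r>2t$, some index with $|u_i|^p\ge1/2$ lies in $I'$. Therefore $\lambda^p\ge1/4$. On $I'$ we thus have $|u_i|^p\ge1/8$, which gives $\omega\le|u_i|/4$.

Call the indices of $I'\setminus(S'\cup B)$ \emph{regular}. For regular $i$, the number $|v_i|$ lies between $|u_i|/2$ and $2|u_i|$. If $i\in G$, so does $|\ell_i(v)|$, by (\ref{beta}). Hence no regular index lies in $J$. It follows that the number of irregular indices in $\Omega\setminus J$ is at most
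\[
2h-(2k-t-r-\Delta r)\le(2\Delta+12)r\le\gamma h.
\]

\medskip\noindent\emph{Step 5: $v$ is balanced.}
Let $E$ be the set of irregular indices in $G\setminus J$. By Lemma \ref{conc} there is an injection $\psi:E\to H$ with $\psi(g)\in\Gamma(g)$. By (\ref{floor}),
\[
\prod_{g\in E}\frac{|v_{\psi(g)}|}{|\ell_g(v)|}\le24^{2h}\tau^{-|E|}\le\exp\big(C(m+rL+r/p)\big).
\]
After these factors are removed from $T_J$, its numerator and denominator each have $h-|E|$ factors. Divide every one of them by $\lambda$. By (\ref{logs}), the regular factors together contribute at most $4^he^{2t/p}$.

All remaining irregular factors are in the numerator. By (\ref{spikes}) and $\lambda^p\ge1/4$, each one indexed outside $S$ is at most $48^{1/p}$. The product of those indexed in $S$ is at most $\exp\big(p^{-1}\|v_S/\lambda\|_p^p\big)\le e^{48r/p}$. Altogether
\[
\ln T_J\le C(m+rL+r/p).
\]
Compare this with (\ref{lower}). For $\varepsilon_0$ small and $L_0$ large we obtain $mL/100\le Cr/p$, as claimed.
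\end{proof}

\begin{theorem}\label{optimal}
There are absolute constants $c,C>0$ such that the following holds whenever $4\le2k\le m\le n-2$.

{\rm(i)} Every real $m\times n$ matrix satisfies
\[
p_k(A)\le C\,\frac{m+1-2k}{k\ln(en/m)}.
\]

{\rm(ii)} If $A$ has independent standard Gaussian entries, then with probability at least $1-\binom nk^{-1}$,
\[
p_k(A)\ge c\min\Big\{1,\frac{m+1-2k}{k\ln(en/m)}\Big\}.
\]
\end{theorem}

\begin{proof}
(i) Let $A$ be $(k,p)$-exact. If $r\le\varepsilon_0m$, the bound $p\le Cr/(kL)$ follows from Lemma \ref{core} when $L\ge L_0$ and from Lemma \ref{pencil} when $L<L_0$. If $r>\varepsilon_0m$, it suffices to show that $p\le Cm/(kL)$. This is trivial for $L\le2$. For $L>2$ use Lemma \ref{known}(b) with $s=\lfloor k/2\rfloor\ge k/3$, noting that $\ln(n/(4s))\ge L-1\ge L/2$.

(ii) Let $p=c\min\{1,r/(kL)\}$ with $c$ small. Suppose that $m\ge2C_1k$. Then
\[
pk\ln(n/k)\le pkL+pk\ln(m/k)\le2cm,
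\]
and Lemma \ref{known}(a) applies.

Otherwise $d:=m+1\le C_3k$ with $C_3=2C_1+1$. By Theorem \ref{principle} it is enough to verify (\ref{nsp}) for circuits. Almost surely each set of $d$ columns supports exactly one circuit up to scalars, and there are $\binom nd\le e^{dL}$ such sets. By rotation invariance, the line through each circuit is distributed as the line through a standard Gaussian vector $w\in\R^d$.

We have $\mathbb E|w_1|^{1/2}+\mathbb E|w_1|^{-1/2}<e$ and $\mathbb Ee^{w_1^2/4}=\sqrt2$. By Markov's inequality, outside an event of probability at most $2e^{-2dL}$,
\[
\sum_i\big|\ln|w_i|\big|\le6dL,\qquad\sum_iw_i^2\le10dL .
\]
The inequality of arithmetic and geometric means and H\"older's inequality then give
\[
\|w\|_p^p\ge de^{-6pL},\qquad\sum_{j\le k}(w_j^*)^p\le k(10C_3L)^{p/2}.
\]
So (\ref{nsp}) holds for $w$ provided that $p\big(6L+\frac12\ln(10C_3L)\big)<\ln(d/(2k))$. This is true for small $c$, because $\ln(d/(2k))\ge r/d\ge r/(C_3k)$. By the union bound, the probability of failure is at most $2e^{-dL}\le e^{-mL}\le\binom nk^{-1}$.
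\end{proof}

\begin{remark}
Theorem \ref{optimal} can also be read as a count of measurements. Let $k\ge2$, $n\ge3k$ and $0<p\le1$. The least $m$ for which a $(k,p)$-exact $m\times n$ matrix exists satisfies
\[
2k-1+c\,pk\ln(en/k)\le m\le2k+C\,pk\ln(en/k).
\]
To see this, use $L\le\ln(en/k)\le2L+r/k$, together with Lemma \ref{known}(a) when $p$ is bounded away from zero. The remaining value $m=n-1$ always suffices, by taking $N(A)$ spanned by $(1,\dots,1)^T$, and it satisfies the lower bound. Thus the excess over $2k$ is determined up to constant factors and rounding, where \cite{cs,fpru} determine only $m$ itself up to constant factors.

The same matrix shows that Theorem \ref{optimal}(i) needs $n\ge m+2$. It also needs $k\ge2$, since any number of pairwise nonparallel unit columns in $\R^2$ gives $p_1(A)=1$.
\end{remark}

We end the section with a small computation using Theorem \ref{formula}.

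\begin{example}
Let $k=2$, and let $A=(j^i)$, $0\le i\le3$, $0\le j\le5$, be the $4\times6$ Vandermonde matrix. Its circuits are the multiples of
\[
w_j=(-1)^j\binom5j(j-a),\qquad a=0,\dots,5 .
\]
By symmetry only $a=0,1,2$ need be considered. The nonzero moduli are
\[
(30,20,20,5,5),\qquad(20,15,10,4,1),\qquad(10,10,5,3,2),
\]
and the roots of (\ref{root}) are approximately $0.39$, $0.27$ and $0.35$. Hence $p_2(A)\approx0.269$ is the root of $20^p+15^p=10^p+4^p+1$. At this exponent the vector $(0,0,0,-20,15,0)^T$ ties with the less sparse vector $(1,0,-10,0,0,4)^T$, which has the same image under $A$. For every smaller exponent, $(P_p)$ recovers all $2$-sparse vectors.
\end{example}

\section{\textbf{Conclusions}}

Although $(P_p)$ is nonconvex for $p<1$, its ability to recover all sparse signals is decided by the same finite set of null vectors as for $p=1$. This gives the quantitative characterization requested in \cite{pyl}, in the form that is uniform over $k$-sparse signals. Up to constant factors, the best exponent that any matrix allows is the number of spare measurements, $m+1-2k$, divided by $k\ln(en/m)$, as long as this quotient is below $1$. In particular, recovery from the minimal number $2k$ of measurements requires $p$ of order at most $1/(k\ln(en/k))$, and random matrices achieve this order. We have not determined the best constants in Theorem \ref{optimal}, nor constructed deterministic matrices that attain its order.

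\end{document}
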